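# A reweighted smoothing method with cube-root complexity for isotropic total variation denoising

Claude

*Autonomous unpublished manuscript*

**MSC:** 94A08, 90C25, 68U10, 68Q25

**Keywords:** Total variation; Analysis sparse recovery; Moreau smoothing; Accelerated methods; Minimum-cost flow

## Abstract

This paper gives a smoothing method for isotropic total variation reconstruction in which every pixel has its own smoothing parameter, learned from the previous stage. For denoising an $n$-pixel image with values in $[0,1]$ and fidelity parameter $\mu$, the method reaches objective error $\epsilon$ in $\tilde O\big(n+n\,(n/(\mu\epsilon))^{1/3}\big)$ operations. The corresponding exponent for accelerated first-order methods is $1/2$. For restoration over $[0,1]^n$ with any nonnegative convex data term whose gradient is $L$-Lipschitz, it takes $\tilde O\big(1+\sqrt{(1+L)n/\epsilon}\big)$ steps, each costing one gradient and $\tilde O(n)$ further operations. Uniform smoothing gives a bound proportional to $1/\epsilon$ for this problem. The operation counts refer to a randomized implementation in real arithmetic that uses known minimum-cost flow algorithms. They are worst-case bounds, and no numerical experiments are reported.

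## 1. Introduction

Many imaging problems ask for a signal $x\in\mathbb R^n$, given noisy measurements $b=Ax+e$ and the knowledge that most local differences of $x$ vanish. Let $D_1,\dots,D_p$ be matrices with at most $d$ rows each, let $D$ be obtained by stacking them, and write $\|\cdot\|$ for the Euclidean norm. A standard estimate of $x$ solves

$$\min_x\ \sum_{i=1}^p\|D_ix\|+\frac\mu2\|Ax-b\|^2. \tag{1}$$

For $d=1$ this is the analysis LASSO. If $D_ix$ consists of the horizontal and vertical forward differences at pixel $i$, omitting those that leave the image, the first term is the isotropic total variation (TV). The choice $A=I$ then gives the denoising model of Rudin, Osher and Fatemi [2].

Xie, Liao and Lei [1] replaced the nonsmooth term by its Moreau envelope and accelerated the resulting alternating minimization scheme. Their method needs $O(1/\epsilon)$ iterations, as do other smoothing methods [3,4] and the primal-dual method [5]. For images with values in $[0,1]$ and bounded $\mu$ and $\|A\|$, these bounds have the form $O(n/\epsilon)$. For denoising, strong convexity lowers the count to $O(\sqrt{n/(\mu\epsilon)})$ [5,6]. To our knowledge, the exponents $1$ and $1/2$ are the best published for isotropic TV among methods whose cost is nearly linear in $n$ at a fixed error per pixel $\epsilon/n$.

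Anisotropic TV denoising reduces to network flow [7]. The isotropic norm couples pairs of edges and prevents this reduction. On general graphs, even the associated Newton systems are as hard as arbitrary linear systems [8]. Reweighted least squares and related methods [9–11] have iteration bounds with a factor of about $n^{1/3}$ at fixed relative accuracy. Interior point methods solve linear programs with planar-type separators in about $n^{3/2}$ operations [12], with only logarithmic dependence on the accuracy. Other recent approaches include inexact proximal gradient methods analyzed through quadratic growth [13] and semismooth Newton methods [14].

The $1/\epsilon$ barrier in smoothing arises because one parameter, of order $\epsilon/p$, is used at every pixel. We show that a pixel can instead be smoothed on the scale of its own gradient, and that adequate estimates of these scales come from averaging the iterates. The results are as follows.

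- Under quadratic growth, and in particular for denoising, we reduce the problem to $\tilde O(\epsilon^{-1/3})$ subproblems in which the rows of $D$ are no longer grouped (Theorem 1). For images these are network problems. Isotropic TV denoising therefore takes $\tilde O(n+n(n/(\mu\epsilon))^{1/3})$ operations in total (Corollary 1).
- Without quadratic growth, but with known bounds on $\|x^*\|$ and $\max_i\|D_ix^*\|$ for a minimizer $x^*$, the method takes $\tilde O(\epsilon^{-1/2})$ steps (Theorem 2). The matrix $A$ is used only in products.
- For graphs of bounded degree and groups of bounded size, each step costs one gradient and almost linear time (Theorem 3). This covers color and three-dimensional TV. Over a box it also covers separable Lipschitz data terms, as in TV-$L^1$ denoising and convex segmentation.

Several ingredients are known. The smoothing combines the half-quadratic formula for the norm [15] with a logarithmic barrier. Our invariant (7) is modeled on a standard estimate for the central path [16]. The inner loop is Tseng's form [17] of Nesterov's scheme [3], and its analysis uses the triangle scaling idea of [18]. Coupled flow problems were reduced to single-commodity flows in [19,20], with a $1/\epsilon$ dependence for the nonsmooth problems in [20]. What is added here is the rule that learns the smoothing parameters, and the use of those parameters to assign each pixel either a quadratic or an entropic geometry.

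Section 2 treats the smoothed norm and the network subproblems. Section 3 describes the method and Section 4 proves its convergence. Section 5 derives the running times, and Section 6 concludes.

## 2. Smoothed norm and convex network problems

### 2.1. Smoothed norm

For $t,\delta>0$ define

$$h(z):=\min_{\tau\ge t}\Big\{\frac{\|z\|^2}{2\tau}+\frac\tau2-\delta\log\frac\tau\delta\Big\}. \tag{2}$$

The minimum is attained at

$$\tau(z)=\max\Big\{t,\ \delta+\sqrt{\delta^2+\|z\|^2}\Big\}. \tag{3}$$

Without the logarithm, $h$ would be the Moreau envelope of the norm plus $t/2$. The quantity $\tau(z)$ is a nondecreasing, 1-Lipschitz function of $\|z\|$. It satisfies $\tau(z)\ge\max\{t,2\delta,\delta+\|z\|\}$ and $\tau(3z)\le3\tau(z)$.

**Proposition 1.** *The function $h$ is convex and differentiable, with $\nabla h(z)=z/\tau(z)$. Moreover:*

1. *For all $z,z'$,*
$$\|\nabla h(z')-\nabla h(z)\|\le\frac{2\|z'-z\|}{\max\{\tau(z),\tau(z')\}}.$$
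2. *If $r\ge0$ and $\|w\|\le r+t$, then for all $z$,*
$$h(z)+\langle\nabla h(z),w-z\rangle\le r+t+\delta-\frac{\delta r}{\tau(z)}.$$

**Proof.** The expression in (2) is jointly convex and smooth, and its minimizer in $\tau$ is unique. This gives convexity and the gradient formula. Write $\tau=\tau(z)$ and $\tau'=\tau(z')$. If $\tau'\ge\tau$, then

$$\Big\|\frac{z'}{\tau'}-\frac z\tau\Big\|\le\frac{\|z'-z\|}{\tau'}+\frac{\|z\|}{\tau}\,\frac{\tau'-\tau}{\tau'}\le\frac{2\|z'-z\|}{\tau'},$$

which proves part 1.

For part 2, put $q=z/\tau$, so that $\|q\|<1$. The optimality conditions in (2) are

$$\lambda:=\frac{1-\|q\|^2}{2}-\frac\delta\tau\ge0,\qquad\lambda(\tau-t)=0.$$

They imply $1-\|q\|\ge\delta/\tau$ and

$$\tfrac\tau2(1-\|q\|^2)=\delta+\lambda t\le\delta+t(1-\|q\|).$$

Since $\log(\tau/\delta)>0$,

$$h(z)+\langle q,w-z\rangle\le\tfrac\tau2(1-\|q\|^2)+\|q\|(r+t)\le\delta+t+\|q\|r.$$

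Finally, $\|q\|\le1-\delta/\tau$. ∎

### 2.2. Convex network problems

We count real arithmetic operations, including square roots, logarithms and rounding. Three published results are used. Below, $N$ is the size of the network or the number of nonzero matrix entries, and $W\ge2$ bounds the absolute values of the integer data.

- **(F1)** A minimum-cost flow can be computed with high probability in time $N^{1+o(1)}\log^2W$ [21]. For a subgraph-closed class of graphs with balanced separators of size $O(\sqrt N)$, computable in nearly linear time, expected time $N\operatorname{polylog}(NW)$ suffices [22].
- **(F2)** Single-source shortest paths with integer lengths and no negative cycle can be computed in expected time $N\operatorname{polylog}(NW)$ [23].
- **(F3)** A positive definite, symmetric, diagonally dominant linear system can be solved to relative error $\zeta$ in the energy norm in expected time $N\operatorname{polylog}(N)\log(1/\zeta)$ [24].

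A *$\xi$-minimizer* is a feasible point whose value exceeds the minimum by at most $\xi$. The next reduction uses the usual duality between potentials and flows; see [25] for related scaling algorithms.

**Proposition 2.** *Let $\Gamma$ be a graph with $n$ vertices, and with $N$ vertices and edges in total. Let*

$$P(x)=\sum_v c_v(x_v)+\sum_{uv}c_{uv}(x_u-x_v),\qquad x\in[0,1]^n. \tag{4}$$

*Suppose that each cost is convex and $K$-Lipschitz on its interval, $[0,1]$ or $[-1,1]$, and can be evaluated in $O(1)$ operations. Let $K\ge1$ and $\xi,\pi\in(0,1/2]$. If $\Gamma$ is planar, a $\xi$-minimizer of $P$ can be found with probability at least $1-\pi$ in $N\operatorname{polylog}(NK/(\xi\pi))$ operations. For general $\Gamma$, the leading factor $N$ becomes $N^{1+o(1)}$.*

**Proof.** Add a vertex $0$ with $x_0=0$, and regard $c_v$ as the cost of an edge $v0$. Let $J$ be the least integer with $\eta:=2^{-J}\le\xi/(11NK)$. Let $x^\eta$ minimize $P$ on the grid $\eta\mathbb Z^n\cap[0,1]^n$. Then $P(x^\eta)\le\min P+NK\eta$.

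*One round.* Given a grid point $x$, consider an edge with cost $c$ and current difference $z$. Let $\tilde c$ interpolate $c$ linearly at $z$, at the admissible points $z\pm2^j\eta$ with $j\ge0$, and at the ends of the interval. Then $\tilde c$ is convex, $\tilde c\ge c$, and $\tilde c$ has $O(J)$ pieces.

If $z+w$ is another admissible multiple of $\eta$, there is a node $z+\lambda w$ with $\lambda\in[1/2,1]$. Convexity of $\tilde c$, and then of $c$, gives

$$\tilde c(z+w/2)-c(z)\le\frac{c(z+\lambda w)-c(z)}{2\lambda}\le\frac{c(z+w)-c(z)}2.$$

Hence the interpolated objective at $(x+x^\eta)/2$ is at most $(P(x)+P(x^\eta))/2$.

Round the slopes of $\tilde c$ down to multiples of $\eta$, keeping its value at $z$. This preserves convexity and changes the function by at most $2\eta$. A minimizer $x^+$ of the rounded objective therefore satisfies

$$P(x^+)-P(x^\eta)\le\tfrac12\big(P(x)-P(x^\eta)\big)+4N\eta.$$

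We show below that $x^+$ can be found on the grid. The initial gap is at most $2NK$, so after $J$ rounds the error is at most $2NK\eta+8N\eta+NK\eta\le\xi$.

*Solving a round.* Use the variables $y=x/\eta$ and divide the objective by $\eta^2$. All slopes and breakpoints become integers. Up to a constant, the objective is a sum of $O(NJ)$ terms $\kappa(y_u-y_v-\beta)_+$ with integers $\kappa\ge0$ and $\beta$.

Enforce $0\le y_v-y_0\le1/\eta$ by further terms of this form, with a weight larger than the sum of all other weights. This penalty is exact, because clipping strictly improves any infeasible point.

The resulting problem is the linear programming dual of a minimum-cost circulation problem. Each term corresponds to one arc of capacity $\kappa$ and cost $\beta$. Shortest-path distances in the residual network of an optimal circulation give an optimal integer $y$. Thus (F1) and (F2) apply.

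If $\Gamma$ is planar, the network is planar after deleting vertex $0$, even when parallel arcs are subdivided. The required separators come from [26], with vertex $0$ added to each. To control the failure probability, we repeat each computation logarithmically many times with a time cutoff and keep the best feasible result. ∎

## 3. The reweighted smoothing method

We consider the more general problem

$$\min_{x\in X}\ F(x):=f(x)+g(x)+\sum_{i=1}^p\|D_ix\|. \tag{5}$$

The following assumptions hold throughout. The set $X$ is closed and convex. The function $f$ is convex with $L$-Lipschitz gradient, where $L>0$. The function $g$ is convex and continuous on $X$, and $f+g\ge0$ on $X$. A minimizer $x^*$ exists, and $F^*=F(x^*)$.

Fix $x^0\in X$, put $F_0=F(x^0)$, and let $0<\epsilon\le F_0$. For larger $\epsilon$, the point $x^0$ is already accurate enough. Set

$$\Lambda:=2\log(128\,pF_0/\epsilon).$$

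The method works in stages. A stage starts from a point $\bar x\in X$, positive numbers $s_1,\dots,s_p$, and an error bound $E\in(\epsilon,2F_0]$. We will prove that

$$s_i\ge\|D_i\bar x\|\ \text{ for all }i,\qquad f(\bar x)+g(\bar x)+\sum_is_i\le F^*+E, \tag{6}$$

$$\sum_i\frac{\|D_ix^*\|}{s_i}\le192\,\Lambda p. \tag{7}$$

Condition (6) makes smoothing at scale $s_i$ harmless. Condition (7) says that, on average, $s_i$ does not greatly underestimate $\|D_ix^*\|$.

Put $\delta=E/(16\Lambda p)$. Let $h_i$ and $\tau_i$ be given by (2) and (3) with $t=t_i:=s_i/4$. For a threshold $\sigma\ge0$, divide the groups into

$$\mathcal L=\{i:s_i>\sigma\},\qquad\mathcal S=\{i:s_i\le\sigma\}.$$

For $i\in\mathcal S$, introduce a vector $a_i$ that bounds the entries of $D_ix$ in absolute value:

$$\mathcal C=\{u=(x,a):x\in X,\ a_i\ge|D_ix|\text{ entrywise for }i\in\mathcal S\}.$$

We write $x(u)$ and $a(u)$ for the two parts of $u$, and $a_e$ for the scalar entries of $a$. Set $z_i(u)=D_ix$ for $i\in\mathcal L$ and $z_i(u)=a_i$ for $i\in\mathcal S$. Abbreviate $\tau_i(z_i(u))$ to $\tau_i(u)$. The smoothed objective is

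$$\Phi(u)=f(x)+g(x)+\sum_ih_i(z_i(u)).$$

Let $\ell(u;y)$ be obtained from $\Phi(u)$ by linearizing every term except $g$ at $y$. It is convex in $u$ and is at most $\Phi(u)$.

Given a center $o\in\mathbb R^n$ and an even integer $T\ge2$, define

$$H=LI+2\sum_{i\in\mathcal L}\frac{D_i^TD_i}{t_i},\qquad\omega(r)=(\delta+r)\log(1+r/\delta)-r,$$

$$\Omega(u)=4\|x-o\|_H^2+16T\sum_e\omega(a_e), \tag{8}$$

where $\|x\|_H^2=x^THx$. Note that $\Omega\ge0$ on $\mathcal C$.

**Algorithm 1 (reweighted smoothing).** Start with $\bar x=x^0$, $s_i=\|D_ix^0\|+F_0/p$ and $E=2F_0$. While $E>\epsilon$, perform the following stage, and finally return $\bar x$.

1. Choose $\sigma,o,T$ by one of the rules below, and put $\xi=TE/256$. Let $u^0=v^0$ be a $\xi$-minimizer of $\Psi_0:=\Omega$ on $\mathcal C$.
2. For $k=1,\dots,T$, put $\theta_k=2/(k+1)$ and compute
$$\begin{aligned}
y^k&=(1-\theta_k)u^{k-1}+\theta_kv^{k-1},\\
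v^k&=\text{a }\xi\text{-minimizer on }\mathcal C\text{ of }\ \Psi_k:=\Psi_{k-1}+k\,\ell(\cdot\,;y^k),\\
u^k&=(1-\theta_k)u^{k-1}+\theta_kv^k.
\end{aligned}$$
3. Replace $E$ by $E/2$, and update
$$\bar x\leftarrow\frac2T\sum_{k>T/2}x(u^k),\qquad s_i\leftarrow\frac2T\sum_{k>T/2}\max\Big\{\|D_ix(u^k)\|,\ \frac{\tau_i(y^k)}6\Big\}.$$

A *step* is one subproblem together with at most one evaluation of $\nabla f$. In both rules, $C=10^6$, and $T$ is the least positive even integer satisfying the stated inequality. The constants have not been optimized.

**Rule A.** Suppose that we know $\nu,\gamma>0$ with $\nu\ge\|D\|$ and

$$F(x)\ge F^*+\frac\gamma2\|x-x^*\|^2\quad\text{for all }x\in X. \tag{9}$$

This holds when $f+g$ is $\gamma$-strongly convex. Take

$$Q=\Big(\frac{\sqrt d\,\Lambda^2\nu^2p}{\gamma E}\Big)^{1/3},\qquad\sigma=\frac{\nu^2}{\gamma Q^2},\qquad o=\bar x,\qquad T\ge C\big(\sqrt{L/\gamma}+Q\big).$$

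**Rule B.** Suppose that we know $R\ge\|x^*\|$ and $U\ge\max_i\|D_ix^*\|$. Take

$$\sigma=0,\qquad o=\bar x/4,\qquad T\ge C\sqrt{(LR^2+\Lambda pU)/E}.$$

Rule A balances two costs. On $\mathcal L$ the curvature is $O(1/\sigma)$, so acceleration needs about $\nu/\sqrt{\gamma\sigma}$ steps. On $\mathcal S$, condition (7) bounds the total variation of $x^*$ by $\tilde O(p\sigma)$, so the entropic geometry needs $\tilde O(p\sigma/E)$ steps. Equating the two gives the cube root.

## 4. Convergence properties

In Lemmas 1–3 we fix a stage that satisfies (6). Since $E>\epsilon$ and $\log\Lambda\le\Lambda/2$,

$$\log(8F_0/\delta)\le\log\Lambda+\log(128pF_0/\epsilon)\le\Lambda. \tag{10}$$

Let $\hat F$ be $\Phi$ without its logarithmic terms:

$$\hat F(u)=f(x)+g(x)+\sum_im_i(u),\qquad m_i(u)=\frac{\|z_i(u)\|^2}{2\tau_i(u)}+\frac{\tau_i(u)}2.$$

On $\mathcal C$ we have

$$m_i(u)\ge\max\{\|D_ix\|,\ \tau_i(u)/2\}. \tag{11}$$

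In particular, $\hat F\ge F^*$.

**Lemma 1.** *If $u\in\mathcal C$ and $\Phi(u)\le3F_0$, then $\hat F(u)\le\Phi(u)+E/16$. Consequently, $\Phi\ge F^*-E/16$ on all of $\mathcal C$.*

**Proof.** By (11) and $f+g\ge0$, we have $\sum_i\tau_i(u)\le2\hat F(u)$. Concavity of the logarithm gives

$$\Phi(u)\ge\chi(\hat F(u)),\qquad\chi(r):=r-p\delta\log\frac{2r}{p\delta}.$$

The function $\chi$ increases on $[p\delta,\infty)$, and $4F_0$ lies in this interval. By (10), $\chi(4F_0)\ge4F_0-E/16>3F_0$. Hence $\hat F(u)\le4F_0$, and so $\hat F(u)-\Phi(u)\le p\delta\Lambda=E/16$. The last assertion follows from $\hat F\ge F^*$ and $3F_0\ge F^*$. ∎

We compare the iterates with a mixture of the solution and the previous point:

$$x^c=\tfrac34x^*+\tfrac14\bar x,\qquad u^c=\big(x^c,(|D_ix^c|)_{i\in\mathcal S}\big)\in\mathcal C.$$

By (6),

$$\|z_i(u^c)\|=\|D_ix^c\|\le\tfrac34\|D_ix^*\|+t_i. \tag{12}$$

Also define

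$$A_k=\frac{k(k+1)}2,\qquad\Delta_k=x(v^k)-x(v^{k-1}),\qquad G(y)=\sum_i\frac{\|D_ix^*\|}{\tau_i(y)}.$$

**Lemma 2.** *Suppose that*

$$\Omega(u^c)\le T^2E/128. \tag{13}$$

*Then, for $1\le k\le T$,*

$$A_k\Big(\Phi(u^k)-F^*-\frac{5E}{16}\Big)+\sum_{j=1}^k\Big(\|\Delta_j\|_H^2+\frac34\,\delta j\,G(y^j)\Big)\le\frac{T^2E}{64}. \tag{14}$$

**Proof.** *Growth of the subproblems.* Put

$$\mathcal H(a,a')=\sum_e\big(\sqrt{\delta+a_e}-\sqrt{\delta+a_e'}\big)^2,\qquad\rho(u,u')^2=4\|x-x'\|_H^2+16T\,\mathcal H(a,a').$$

The function $\rho$ is a metric. For $r,r'>0$ we have $r\log(r/r')-r+r'\ge(\sqrt r-\sqrt{r'})^2$, so the Bregman divergence of $\Omega$ is at least $\rho^2$.

Each $\Psi_k$ is the superlinear function $\Omega$ plus a convex function. It therefore has a minimizer $\hat v^k$ on $\mathcal C$, with value $\Psi_k^*$, and

$$\Psi_k(u)\ge\Psi_k^*+\rho(u,\hat v^k)^2\qquad(u\in\mathcal C).$$

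In particular, $\rho(v^{k-1},\hat v^{k-1})^2\le\xi$. The triangle inequality now gives

$$\Psi_{k-1}(v^k)\ge\Psi_{k-1}^*+\tfrac12\rho(v^k,v^{k-1})^2-\xi. \tag{15}$$

*Linearization error.* We have $u^k-y^k=\theta_k(v^k-v^{k-1})$. By Proposition 1, $\nabla h_i$ is $(2/t_i)$-Lipschitz. Thus $f$ and the groups in $\mathcal L$ contribute at most $\frac12\theta_k^2\|\Delta_k\|_H^2$ to $\Phi(u^k)-\ell(u^k;y^k)$.

Let $a=a(v^{k-1})$ and $a'=a(v^k)$. All auxiliary variables are nonnegative. Hence, for each entry $e$ of a group $i\in\mathcal S$,

$$\max\{\tau_i(y^k),\tau_i(u^k)\}\ge\theta_k\big(\delta+\max\{a_e,a'_e\}\big).$$

The linearization error of a convex function $h$ between $z$ and $z'$ is at most $\langle\nabla h(z')-\nabla h(z),z'-z\rangle$. By Proposition 1, the groups in $\mathcal S$ therefore contribute at most

$$2\theta_k\sum_e\frac{(a_e'-a_e)^2}{\delta+\max\{a_e,a_e'\}}\le8\theta_k\mathcal H(a,a').$$

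Since $A_k\theta_k^2\le2$ and $A_k\theta_k=k\le T$, we obtain

$$A_k\big(\Phi(u^k)-\ell(u^k;y^k)\big)\le\tfrac12\rho(v^k,v^{k-1})^2-\|\Delta_k\|_H^2. \tag{16}$$

*Induction.* Convexity gives

$$A_{k-1}\Phi(u^{k-1})+k\,\ell(v^k;y^k)\ge A_k\,\ell(u^k;y^k).$$

Combine this with (15), (16) and $\Psi_k^*\ge\Psi_k(v^k)-\xi$. The result is

$$\Psi_k^*-A_k\Phi(u^k)\ge\Psi_{k-1}^*-A_{k-1}\Phi(u^{k-1})+\|\Delta_k\|_H^2-2\xi.$$

Summing, and using $\Psi_0^*\ge0$ and $\Psi_k^*\le\Psi_k(u^c)$, gives

$$A_k\Phi(u^k)+\sum_{j\le k}\|\Delta_j\|_H^2\le\Omega(u^c)+2k\xi+\sum_{j\le k}j\,\ell(u^c;y^j). \tag{17}$$

*The comparison point.* By (12), part 2 of Proposition 1 applies with $r=\frac34\|D_ix^*\|$. Convexity of $f+g$ and (6) then yield

$$\begin{aligned}
\ell(u^c;y)&\le\tfrac34F^*+\tfrac14\Big(f(\bar x)+g(\bar x)+\sum_is_i\Big)+p\delta-\tfrac34\delta G(y)\\
&\le F^*+\tfrac5{16}E-\tfrac34\delta G(y).
\end{aligned}$$

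Insert this into (17), and note that $\Omega(u^c)+2k\xi\le T^2E/64$. ∎

The terms $G(y^j)$ in (14) supply the next smoothing parameters. Because of them, the smoothed problem need only be solved to accuracy of order $E$.

**Lemma 3.** *If (13) holds, the output of the stage satisfies (6) with $E/2$ in place of $E$, and it satisfies (7).*

**Proof.** Let $k>T/2$. Then $k\ge2$ and $A_k\ge T^2/8$, so (14) gives

$$\Phi(u^k)+\|\Delta_k\|_H^2/A_k\le F^*+7E/16\le3F_0.$$

By Lemma 1,

$$\hat F(u^k)+\|\Delta_k\|_H^2/A_k\le F^*+E/2. \tag{18}$$

Write $s_i^k=\max\{\|D_ix(u^k)\|,\tau_i(y^k)/6\}$. We compare this with $m_i(u^k)$.

First consider $\mathcal S$. The update rules give $\theta_{k-1}a(v^{k-1})\le a(u^{k-1})$ and $(1-\theta_k)a(u^{k-1})\le a(u^k)$ entrywise. Hence

$$a(y^k)\le\frac{2k-1}{k+1}\,a(u^{k-1})\le\frac{2k-1}{k-1}\,a(u^k)\le3a(u^k).$$

It follows that $\tau_i(y^k)\le3\tau_i(u^k)$. By (11), $s_i^k\le m_i(u^k)$.

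For $i\in\mathcal L$, put $r_i=\theta_k\|D_i\Delta_k\|$. Since $r_i\le t_i+r_i^2/t_i$,

$$\tau_i(y^k)\le\tau_i(u^k)+r_i\le2\tau_i(u^k)+r_i^2/t_i.$$

By (11), $s_i^k\le m_i(u^k)+r_i^2/t_i$. Moreover,

$$\sum_{i\in\mathcal L}r_i^2/t_i\le\tfrac12\theta_k^2\|\Delta_k\|_H^2\le\|\Delta_k\|_H^2/A_k.$$

Together with (18), these estimates show that

$$f(x(u^k))+g(x(u^k))+\sum_is_i^k\le F^*+E/2.$$

Averaging over $k>T/2$ proves (6) for the output, by convexity.

For (7), use $\Phi\ge F^*-E/16$ and $A_k\le3T^2/4$ in (14). For every $k\le T$ this gives

$$\sum_{j\le k}\Big(\|\Delta_j\|_H^2+\frac34\,\delta j\,G(y^j)\Big)\le\frac38T^2E. \tag{19}$$

Taking $k=T$, we find

$$\frac2T\sum_{j>T/2}G(y^j)\le\frac{2E}\delta=32\Lambda p.$$

The new $s_i$ is at least the average of $\tau_i(y^j)/6$. Convexity of $r\mapsto1/r$ now gives (7). ∎

**Theorem 1.** *Assume (9). Algorithm 1 with Rule A returns $\bar x\in X$ with $F(\bar x)-F^*\le\epsilon$ after*

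$$O\bigg(\Big(1+\sqrt{L/\gamma}\Big)\Lambda+\Big(\frac{\sqrt d\,\Lambda^2\nu^2p}{\gamma\epsilon}\Big)^{1/3}\bigg)$$

*steps. The implied constant is absolute.*

**Proof.** The initial data satisfy (6) and (7), because $0\le\sum_i\|D_ix^*\|\le F^*\le F_0$. By Lemma 3, it suffices to show that (6) and (7) imply (13).

From (6) and (9), $\|x^*-\bar x\|^2\le2E/\gamma$. Also $H\preceq(L+8\nu^2/\sigma)I$ and $x^c-o=\frac34(x^*-\bar x)$. Therefore

$$4\|x^c-o\|_H^2\le5\big(L/\gamma+8Q^2\big)E.$$

By (6) and (12), every auxiliary entry of $u^c$ is at most $3F_0$. For $0\le r\le3F_0$, inequality (10) gives $\omega(r)\le r\log(1+r/\delta)\le\Lambda r$. By (7) and (12),

$$\sum_{i\in\mathcal S}\|D_ix^c\|\le\tfrac34\sigma\cdot192\Lambda p+\tfrac14\sigma p\le145\,\Lambda p\sigma.$$

The entropy term of $\Omega(u^c)$ is thus at most

$$16T\cdot\Lambda\sqrt d\cdot145\Lambda p\sigma=2320\,TQE.$$

With $T$ chosen by Rule A, each of the two terms of $\Omega(u^c)$ is at most $T^2E/256$. This proves (13).

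At termination, (6) gives $F(\bar x)-F^*\le\epsilon$. There are $O(\Lambda)$ stages, each with $T+1$ steps. The values of $Q$ form an increasing geometric sequence, and every stage has $E>\epsilon$. Summing gives the bound. ∎

**Theorem 2.** *Suppose that $\|x^*\|\le R$ and $\max_i\|D_ix^*\|\le U$. Algorithm 1 with Rule B returns $\bar x\in X$ with $F(\bar x)-F^*\le\epsilon$ after*

$$O\Big(\Lambda+\sqrt{(LR^2+\Lambda pU)/\epsilon}\Big)$$

*steps. The implied constant is absolute.*

**Proof.** Here $\mathcal S$ is empty and $x^c-o=\frac34x^*$. By (7),

$$\Omega(u^c)=\frac94\Big(L\|x^*\|^2+8\sum_i\frac{\|D_ix^*\|^2}{s_i}\Big)\le\frac94\big(LR^2+1536\,\Lambda pU\big).$$

Rule B therefore ensures (13). The induction and the summation are as in Theorem 1. ∎

## 5. Running times for image reconstruction

Theorems 1 and 2 hold for every matrix $D$. Suppose now that the entries of $Dx$ are the differences $x_u-x_v$ along the edges of a graph $\Gamma$, each edge occurring once. Suppose also that $d$ and the maximum degree are bounded by constants. Then $p=O(n)$, and we may take $\nu^2$ to be twice the maximum degree.

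Let $T_f$ be the cost of evaluating $f$ and $\nabla f$. Let $M\ge2$ bound $n$, $1/\epsilon$, $F_0$, $L$ and $\|\nabla f(x^0)\|$. Where they occur, let it also bound $1/\gamma$, $R$, $U$ and the Lipschitz constants of the functions $g_v$ below. The notation $\tilde O$ hides fixed powers of $\log M$.

**Theorem 3.** *In each of the following cases, an $\epsilon$-minimizer of (5) can be computed with probability at least $1-1/M$.*

*(a) Let $\Gamma$ be planar, $X=[0,1]^n$ and $g(x)=\sum_vg_v(x_v)$, where each $g_v$ is convex, Lipschitz and computable in $O(1)$ operations. If (9) holds with known $\gamma$, the number of operations is*

$$\tilde O\Big((n+T_f)\big(1+\sqrt{L/\gamma}+(n/(\gamma\epsilon))^{1/3}\big)\Big).$$

*(b) In the setting of (a), without assumption (9), the number of operations is*

$$\tilde O\Big((n+T_f)\big(1+\sqrt{(1+L)n/\epsilon}\big)\Big).$$

*(c) Let $X=\mathbb R^n$ and $g=0$, with $R$ and $U$ known as in Rule B. Planarity is not required, and no flow computation is used. The number of operations is*

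$$\tilde O\Big((n+T_f)\big(1+\sqrt{(LR^2+nU)/\epsilon}\big)\Big).$$

*For nonplanar $\Gamma$, parts (a) and (b) hold with $n+T_f$ replaced by $n^{1+o(1)}+T_f$.*

**Proof.** The function $\Psi_k$ depends on an auxiliary entry $a_e$ only through $\beta_ea_e+16T\omega(a_e)$. For $e$ in group $i$,

$$\beta_e=\sum_{j\le k}j\,\frac{a_e(y^j)}{\tau_i(y^j)}\ge0.$$

This dependence is convex and nondecreasing. We may therefore set $a_e=|(Dx)_e|$, which leaves a convex function of one edge difference. The term $\|x-o\|_H^2$ is a sum of vertex and edge quadratics. The remaining terms are affine or are multiples of $g$.

In (a) and (b), every subproblem thus has the form (4). Its Lipschitz constants and $1/\xi$ are at most $M^{O(1)}$. Indeed, $T$ and $1/\delta$ have this bound, $s_i\ge\delta/2$ by the initialization and the update, and $\|\nabla f\|\le M+L\sqrt n$ on $X$. The coefficients can be updated in $O(n+T_f)$ operations per step. Apply Proposition 2 with Theorem 1 for (a). For (b), apply it with Theorem 2, $R=\sqrt n$ and $U=\sqrt d$.

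In (c), $\Psi_k$ is a quadratic with Hessian $8H$, and $H$ is positive definite and diagonally dominant. Take $v^0=o$. The exact minimizer $\hat v^k$ is an admissible choice of $v^k$, so (19) implies

$$\|\hat v^k-v^{k-1}\|_H^2\le T^2E.$$

Use (F3) to compute the correction $\hat v^k-v^{k-1}$ with relative error $1/(32\sqrt T)$. The error in $\Psi_k$ is then at most $4T^2E/(1024T)=\xi$. Theorem 2 gives the operation count.

In all cases, logarithmically many repetitions of each solve and a union bound give the stated probability. ∎

**Corollary 1.** *Let $b\in[0,1]^n$ be a two-dimensional image and let $\mu,\epsilon>0$. An $\epsilon$-minimizer of the isotropic denoising problem*

$$\min_{x\in\mathbb R^n}\ \mathrm{TV}(x)+\frac\mu2\|x-b\|^2$$

*can be computed with high probability in*

$$\tilde O\Big(n+n\big(n/(\mu\epsilon)\big)^{1/3}\Big)$$

*operations. The output satisfies $\|\bar x-x^*\|^2\le2\epsilon/\mu$.*

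**Proof.** Clipping $x$ to $[0,1]^n$ increases neither term, so the minimizer lies in this box. Apply Theorem 3(a) with $g=0$, $L=\gamma=\mu$ and $x^0=b$. The distance estimate is (9). ∎

For fixed $\mu$ and fixed total error $\epsilon$, this is $\tilde O(n^{4/3})$ operations, compared with $O(n^{3/2})$ for [5,6]. For deblurring or Fourier measurements, $T_f=O(n\log n)$ and $L=\mu\|A\|^2$. If $L$ is bounded and $\epsilon\le n$, part (b) gives $\tilde O(\sqrt{n/\epsilon})$ operations per pixel, even when $A$ is singular.

**Remark 1.** A standard locality argument shows why the faster denoising rate needs nonlocal steps. Consider a deterministic method whose output at each pixel depends only on the data within distance $k>1/\mu$. Take an image whose width is a multiple of $16k$ and at least $32k$.

Let the data consist of alternating vertical stripes of ones and zeros, starting with ones, each of width $w\in\{4k,8k\}$. The minimizer has identical rows, and the one-dimensional optimality conditions give it the value $1-2/(\mu w)$ on every interior stripe of ones. At least $n/16$ pixels lie in such a stripe for both widths and see only ones in both images. Their exact values differ by $1/(4\mu k)$, while the method returns the same values.

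By (9), the objective error on one of the two images is at least $n/(2048\mu k^2)$. The exponent $1/2$ is therefore optimal for the number of sweeps of such methods when they exchange information only between neighboring pixels.

## 6. Conclusions

Learning a separate smoothing parameter for each pixel lowers the accuracy exponent of isotropic TV restoration over a box from $1$ to $1/2$, at the cost of one gradient and nearly linear work per step. Treating the nearly flat pixels in an entropic geometry lowers the exponent for denoising from $1/2$ to $1/3$.

We do not claim that $1/3$ is optimal. Our constants are large, and the flow algorithms in (F1) are not at present practical. Whether the method is competitive with ordinary flow or multigrid solvers remains to be tested.

## References

[1] J. Xie, A. Liao, Y. Lei, A new accelerated alternating minimization method for analysis sparse recovery, Signal Process. 145 (2018) 167–174.

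[2] L. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992) 259–268.

[3] Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005) 127–152.

[4] Z. Tan, Y.C. Eldar, A. Beck, A. Nehorai, Smoothing and decomposition for analysis sparse recovery, IEEE Trans. Signal Process. 62 (2014) 1762–1774.

[5] A. Chambolle, T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, Math. Program. 159 (2016) 253–287.

[6] A. Beck, M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, IEEE Trans. Image Process. 18 (2009) 2419–2434.

[7] A. Chambolle, J. Darbon, On total variation minimization and surface evolution using parametric maximum flows, Int. J. Comput. Vis. 84 (2009) 288–307.

[8] R. Kyng, P. Zhang, Hardness results for structured linear systems, FOCS, 2017.

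[9] H.H. Chin, A. Mądry, G.L. Miller, R. Peng, Runtime guarantees for regression problems, ITCS, 2013.

[10] A. Ene, A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, ICML, 2019.

[11] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, NeurIPS, 2020.

[12] S. Dong, G. Goranci, L. Li, S. Sachdeva, G. Ye, Fast algorithms for separable linear programs, SODA, 2024.

[13] H. Li, X. Wang, A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth, arXiv:2604.04551, 2026.

[14] S. Bartels, A. Kaltenbach, A prox-based semi-smooth Newton method for TV-minimization, arXiv:2605.22728, 2026.

[15] A. Chambolle, P.-L. Lions, Image recovery via total variation minimization and related problems, Numer. Math. 76 (1997) 167–188.

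[16] O. Güler, Y. Ye, Convergence behavior of interior-point algorithms, Math. Program. 60 (1993) 215–228.

[17] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

[18] F. Hanzely, P. Richtárik, L. Xiao, Accelerated Bregman proximal gradient methods for relatively smooth convex optimization, Comput. Optim. Appl. 79 (2021) 405–440.

[19] L. Chen, M. Ye, High-accuracy multicommodity flows via iterative refinement, ICALP, 2024.

[20] L. Chen, A. Graur, A. Sidford, Accelerated approximate optimization of multi-commodity flows on directed graphs, STOC, 2025.

[21] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, FOCS, 2022.

[22] S. Dong, Y. Gao, G. Goranci, Y.T. Lee, R. Peng, S. Sachdeva, G. Ye, Nested dissection meets IPMs: planar min-cost flow in nearly-linear time, SODA, 2022.

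[23] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, FOCS, 2022.

[24] I. Koutis, G.L. Miller, R. Peng, A nearly-$m\log n$ time solver for SDD linear systems, FOCS, 2011.

[25] R.K. Ahuja, D.S. Hochbaum, J.B. Orlin, Solving the convex cost integer dual network flow problem, Manag. Sci. 49 (2003) 950–964.

[26] R.J. Lipton, R.E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979) 177–189.
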